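# A Short Proof of the Overfitting Trichotomy in (Kernel) Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zhou, Simon, Vardi and Srebro that classifies overfitting in kernel ridge regression as benign, tempered or catastrophic according to the limit of $k/r_k$, where $r_k$ is an effective rank of the spectrum. The proof cuts the spectrum at a random threshold, which gives an exact formula for the overfitting coefficient. It treats the three regimes together and needs no estimate of the effective regularization. It also shows that the coefficient converges to $1+\lim_k k/r_k$. Like the original theorem, our results concern the closed-form risk estimate obtained under a Gaussian design ansatz.

## 1 Introduction

A predictor that fits noisy labels exactly may still do well on new data, and kernel ridge regression (KRR) is one of the simplest models in which to ask when this happens. Bartlett et al. (2020) showed that for linear regression the answer is governed by the effective ranks of the covariance. Mallinar et al. (2022) distinguished benign, tempered and catastrophic overfitting, and exhibited spectra of each kind. Zhou et al. (2024) then showed that the overfitting coefficient $\mathcal E_0$ is the worst-case predicted cost of interpolating instead of regularizing optimally. Their main result, Theorem 6, says that $\mathcal E_0$ tends to $1$, to a finite number above $1$, or to infinity when $k/r_k$ tends to zero, to a finite positive number, or to infinity, respectively.

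The obstacle is that $\mathcal E_0$ depends on an implicitly defined constant $\kappa_0$. Zhou et al. first prove three estimates of $\kappa_0$ (their Lemma 1). From these they derive four bounds on $\mathcal E_0$ (their Theorems 2, 3, 5 and 8), and they choose the parameters of each bound to suit one regime. In the tempered regime, their argument keeps $\mathcal E_0$ away from $1$ and $\infty$ but does not address convergence. Later work reuses these bounds (Medvedev et al., 2024), and we know of no other proof of the general theorem. Exact limits are known for power laws (Mallinar et al., 2022, Theorem 3.1) and for a class of regularly varying spectra, where Cheng & Montanari (2022) obtain them from Beta integrals.

In this paper, we replace those seven inequalities with one identity. The usual way to analyze $\mathcal E_0$ is to split the spectrum into a head and a tail (Bartlett et al., 2020; Cheng & Montanari, 2022, Proposition 2.2; Zhou et al., 2024). A single split loses constant factors, but an average over a suitable random split loses nothing. The whole proof consists of Lemma 1 and the two paragraphs that follow Theorem 1, and it uses no result from the papers above. Sections 3.3 and 4 give finite-sample results that the proof does not need.

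The tools are classical. Lemma 1 is a layer-cake formula, closely related to the representation of a concave function as a mixture of truncated linear functions (cf. Williamson, 1956). The truncated spectral sum that appears in it is familiar from Mendelson (2002). Passing to the limit under the average is the standard Abelian argument for integral transforms (see Bingham et al., 1987). Our contribution is to observe that a single threshold distribution represents both sums in $\mathcal E_0$, and that their integrands are essentially $k$ and $r_k$.

## 2 Problem Formulation

### 2.1 Kernel Ridge Regression

Let $K$ be a positive semi-definite kernel with reproducing kernel Hilbert space $\mathcal H$. From $n$ independent samples $(x_j,y_j)$ of a distribution $\mathcal D$, KRR with ridge $\delta>0$ returns
$$
\hat f_\delta=\arg\min_{f\in\mathcal H}\ \sum_{j=1}^n\big(f(x_j)-y_j\big)^2+\delta\|f\|_{\mathcal H}^2 .
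$$
The ridgeless predictor $\hat f_0$ is the limit as $\delta\downarrow0$.

Write $K(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x')$ for the Mercer decomposition under the law of $x$. Let $v_i$ be the coefficients of $\mathbb E[y\mid x]$ in the basis $\{\phi_i\}$, and let $\sigma^2$ be the Bayes risk for the square loss. As in the theorem of Zhou et al., the trace is finite and infinitely many eigenvalues are nonzero. Zero eigenvalues affect neither $\mathcal E_0$ nor the effective ranks, so when studying these quantities we take
$$
\lambda_1\ge\lambda_2\ge\cdots>0,\qquad \sum_i\lambda_i<\infty .
$$

### 2.2 Closed-form Risk Estimate

We follow the notation of Simon et al. (2021) and Zhou et al. (2024). For $\delta\ge0$, define $\kappa_\delta>0$, $\mathcal L_{i,\delta}$ and $\mathcal E_\delta$ by
$$
\sum_i\frac{\lambda_i}{\lambda_i+\kappa_\delta}+\frac{\delta}{\kappa_\delta}=n,\qquad
\mathcal L_{i,\delta}=\frac{\lambda_i}{\lambda_i+\kappa_\delta},\qquad
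\mathcal E_\delta=\frac{n}{n-\sum_i\mathcal L_{i,\delta}^2}.
$$
The first equation has exactly one solution, because its left side decreases continuously from $\infty$ to $0$. The predicted test risk is
$$
\tilde R(\hat f_\delta)=\mathcal E_\delta\Big(\sum_i(1-\mathcal L_{i,\delta})^2v_i^2+\sigma^2\Big).
$$
This prediction treats the features as Gaussian. See Cheng & Montanari (2022) for conditions under which it is accurate, and Barzilai & Shamir (2023) for limitations of such assumptions. Our statements are exact facts about the quantities just defined.

We abbreviate $\kappa=\kappa_0$ and $\mathcal L_i=\mathcal L_{i,0}$, so that
$$
\sum_i\mathcal L_i=n
\qquad\text{and}\qquad
\sum_i(\mathcal L_i-\mathcal L_i^2)=\frac{n}{\mathcal E_0}. \tag{1}
$$

## 3 Cost of Overfitting

Zhou et al. measure the cost of overfitting by the ratio $\tilde R(\hat f_0)/\inf_{\delta\ge0}\tilde R(\hat f_\delta)$. As they observe, this ratio is at most $\mathcal E_0$, since $\mathcal E_\delta\ge1$ and the other factor in $\tilde R(\hat f_\delta)$ is nondecreasing in $\delta$. Equality holds when the labels are pure noise. The problem is therefore to describe $\mathcal E_0$ in terms of the spectrum.

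**Definition 1** (Bartlett et al., 2020). For $k\ge0$, the effective rank is $r_k=\lambda_{k+1}^{-1}\sum_{i>k}\lambda_i$.

### 3.1 A Random Threshold

Given a threshold $t>0$, we count the eigenvalues above it and add up the rest in units of $t$:
$$
H(t)=\#\{i:\lambda_i>t\},\qquad T(t)=\sum_{i:\,\lambda_i\le t}\frac{\lambda_i}{t}.
$$
Their sum is $M(t)=H(t)+T(t)=\sum_i\min\{1,\lambda_i/t\}$.

**Lemma 1.** *Let $\tau>0$ be a random variable with density $w(t)=2\kappa t/(t+\kappa)^3$. Then*
$$
\mathbb E\,M(\tau)=n\qquad\text{and}\qquad \mathbb E\,T(\tau)=\frac{n}{\mathcal E_0}.
$$

*Proof.* The function $w$ is the derivative of $t^2/(t+\kappa)^2$, so it is a probability density on $(0,\infty)$, and $\mathbb P(\tau<\lambda_i)=\mathcal L_i^2$. Also,
$$
\mathbb E\Big[\frac{\lambda_i}{\tau}\mathbf 1\{\tau\ge\lambda_i\}\Big]
=\int_{\lambda_i}^\infty\frac{2\kappa\lambda_i}{(t+\kappa)^3}\,dt
=\frac{\kappa\lambda_i}{(\lambda_i+\kappa)^2}
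=\mathcal L_i-\mathcal L_i^2 .
$$
Summing these nonnegative terms over $i$ gives $\mathbb E\,H(\tau)=\sum_i\mathcal L_i^2$ and $\mathbb E\,T(\tau)=\sum_i(\mathcal L_i-\mathcal L_i^2)$. Now apply (1). $\square$

In particular, $\mathcal E_0=1+\mathbb E H(\tau)/\mathbb E T(\tau)$. The sample size enters only through the law of $\tau$, while $H$, $T$ and $M$ depend only on the spectrum.

### 3.2 Benign, Tempered, and Catastrophic Overfitting

Parts (a)–(c) below are Theorem 6 of Zhou et al. (2024).

**Theorem 1.** *Let the spectrum be independent of $n$, with infinitely many nonzero eigenvalues. If $k/r_k\to c\in[0,\infty]$, then*
$$
\lim_{n\to\infty}\mathcal E_0=1+c .
$$
*In particular:*

*(a) $c=0$ gives $\mathcal E_0\to1$ (benign overfitting);*

*(b) $0<c<\infty$ gives a limit in $(1,\infty)$ (tempered overfitting);*

*(c) $c=\infty$ gives $\mathcal E_0\to\infty$ (catastrophic overfitting).*

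*Proof.* We use the conventions $1/0=\infty$ and $1/\infty=0$. If $H(t)=k\ge1$, then $\lambda_{k+1}\le t<\lambda_k$ and $T(t)=t^{-1}\sum_{i>k}\lambda_i$. Replacing $t$ by each endpoint gives
$$
r_{k-1}-1\ \le\ T(t)\ \le\ r_k . \tag{2}
$$
As $t\downarrow0$ we have $k\to\infty$, so dividing (2) by $k$ shows that $T(t)/H(t)\to1/c$. Hence $T(t)/M(t)\to p$, where $p=1/(1+c)\in[0,1]$.

Fix $\epsilon>0$ and choose $t_0>0$ such that $|T(t)-pM(t)|\le\epsilon M(t)$ for $t<t_0$. For $t\ge t_0$, both $T(t)$ and $pM(t)$ lie in $[0,C]$, where $C=\sum_i\lambda_i/t_0$. Therefore
$$
|T(t)-pM(t)|\le\epsilon M(t)+C\qquad\text{for all }t>0 .
$$
Set $t=\tau$, take expectations using Lemma 1, and divide by $n$:
$$
\Big|\frac1{\mathcal E_0}-p\Big|\le\epsilon+\frac Cn .
$$
Since $C$ does not depend on $n$ and $\epsilon$ is arbitrary, $1/\mathcal E_0\to p$. $\square$

**Example 1** (Barely summable spectrum; cf. Bartlett et al., 2020). Let $\lambda_i=(i+1)^{-1}\log^{-\alpha}(i+1)$ with $\alpha>1$. Comparison with an integral gives $r_k\sim k\log k/(\alpha-1)$. Thus $c=0$ and overfitting is benign.

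**Example 2** (Asymptotic power law). If $\lambda_i\sim A\,i^{-\alpha}$ with $A>0$ and $\alpha>1$, then $r_k\sim k/(\alpha-1)$. Thus $\mathcal E_0\to\alpha$ and overfitting is tempered.

**Example 3** (Geometric decay). If $\lambda_i=q^i$ with $0<q<1$, then $r_k=1/(1-q)$. Thus $c=\infty$ and overfitting is catastrophic.

### 3.3 Finite-Sample Bounds

Lemma 1 holds at each $n$, so it also gives bounds when $k/r_k$ has no limit. The following result is proved in Appendix A.

**Theorem 2.** *For all integers $n,j\ge1$,*
$$
\Big(1-\frac{j+r_j}{n}\Big)\inf_{k\ge j}\frac{k}{k+r_k}
\ \le\ 1-\frac1{\mathcal E_0}\ \le\
\frac jn+\sup_{k\ge j}\frac{k+1}{k+r_k}. \tag{3}
$$
*Consequently, for a spectrum that is independent of $n$,*
$$
1+\liminf_{k\to\infty}\frac{k}{r_k}\le\liminf_{n\to\infty}\mathcal E_0\le\limsup_{n\to\infty}\mathcal E_0\le1+\limsup_{k\to\infty}\frac{k}{r_k}. \tag{4}
$$

In particular, $\mathcal E_0$ stays away from $1$ and $\infty$ whenever $r_k=\Theta(k)$.

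## 4 Application: Power Law Decay

For $\lambda_i=i^{-\alpha}$, Mallinar et al. (2022) found that $\mathcal E_0\to\alpha$. They remarked that the answer emerges from a cancellation of complicated terms, and suggested that a simpler derivation exists. Lemma 1 gives one, with an error bound that is uniform in $\alpha$.

**Theorem 3.** *If $\lambda_i=i^{-\alpha}$ with $\alpha>1$, then for every $n\ge1$,*
$$
\Big|\frac1{\mathcal E_0}-\frac1\alpha\Big|\le\frac1n .
$$

*Proof.* The sum $\sum_{i>k}i^{-\alpha}$ exceeds $\int_{k+1}^\infty x^{-\alpha}dx$ by an amount between $0$ and $(k+1)^{-\alpha}$. Hence
$$
\frac{k+1}{\alpha-1}\le r_k\le\frac{k+1}{\alpha-1}+1 .
$$
Substituting into (2) gives
$$
H(t)-(\alpha-1)\le(\alpha-1)T(t)\le H(t)+\alpha .
$$
This also holds when $H(t)=0$, because then $0\le T(t)\le r_0$. Thus $|\alpha T(t)-M(t)|\le\alpha$ for every $t>0$. By Lemma 1, $|\alpha n/\mathcal E_0-n|\le\alpha$, and we divide by $\alpha n$. $\square$

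## 5 Conclusion

When the spectrum is cut at a suitable random threshold, $\mathcal E_0-1$ is exactly the expected size of the head divided by the expected size of the tail. These sizes are essentially $k$ and $r_k$. This explains why $k/r_k$ determines the type of overfitting, and it reduces the three regimes to a single limit.

For spectra that change with $n$, the bounds of Zhou et al. remain useful, since they involve the effective ranks at only one index. It would be interesting to see whether a random threshold also simplifies the target-dependent part of the risk in that setting.

## Appendix A: Supplemental Proofs

*Proof of Theorem 2.* Let $a$ be the infimum and $b$ the supremum in (3). Both lie in $[0,1]$, since $r_k\ge1$. We claim that for all $t>0$,
$$
a\big(M(t)-j-r_j\big)\ \le\ H(t)\ \le\ j+bM(t). \tag{5}
$$
Write $k=H(t)$.

For the left inequality, suppose first that $k\ge j$. Then (2) gives $aM(t)\le a(k+r_k)\le k$. If instead $k<j$, then $t\ge\lambda_{j+1}$. Since $M$ is nonincreasing, $M(t)\le M(\lambda_{j+1})=j+r_j$, so the left side of (5) is at most zero.

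The right inequality is immediate for $k\le j$. For $k>j$, (2) and the definition of $b$ at index $k-1$ give $bM(t)\ge b(k-1+r_{k-1})\ge k$.

By Lemma 1, $\mathbb E M(\tau)=n$ and $\mathbb E H(\tau)=n(1-1/\mathcal E_0)$. Taking expectations in (5) and dividing by $n$ proves (3).

Now let $n\to\infty$ and then $j\to\infty$ in (3). Because $1/(k+r_k)\to0$, every limit point of $1-1/\mathcal E_0$ lies between the lower and upper limits of $k/(k+r_k)$. Applying the increasing continuous map $u\mapsto1/(1-u)$ from $[0,1]$ to $[1,\infty]$ gives (4). $\square$
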